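\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}

\title{Policy Optimization with Continuous Treatments:\\ The Trade-off Between Regret, Data, and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a personalized dosing rule can be learned from logged data when computation is limited. Existing regret bounds for kernel-weighted policy optimization concern the global minimizer of a nonconvex objective. We give an explicit algorithm that competes with the best norm-bounded linear or kernel rule, under any covariate distribution and any dependence of the dose-response curve on the covariates. It draws $B$ rules at random, deconvolves the resulting error in the dose, and rounds to a randomized policy. With $n$ observations and $\beta$-smooth curves, its regret is of order $(\log n\,\log B)^{-\beta/2}$, from polynomial budgets almost up to the budget at which it becomes minimax optimal. We prove that this is optimal up to a constant factor among all statistical query algorithms. Under standard conjectures on noisy parity, the exponent is optimal among all algorithms, both in polynomial time and in time $\exp(n^\gamma)$. For analytic curves, the optimal statistical query regret with budget $n^p$ is $n^{-1/2+\Theta(1/p)}$. Our algorithm attains it, whereas any polynomial rate is NP-hard for methods that must return a rule from the linear class.
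\end{abstract}

\section{Introduction}

Many personalized decisions are amounts: a drug dose, a price, a length of training. A decision maker who has logged past amounts and their outcomes would like to find a rule that does as well as the best one in a simple class, without modeling how individuals differ in their response.

Kallus and Zhou \cite{kz} showed that this is statistically possible. Their continuous policy optimizer (CPO) minimizes a kernel-smoothed, inverse-propensity-weighted estimate of the policy value. For norm-bounded linear rules and twice differentiable response, their bound gives regret $O(n^{-1/4})$ in any covariate dimension. The objective is nonconvex, however. They solve it by local search with random restarts and leave global convergence open. The bound therefore does not say what regret a feasible computation can achieve.

We answer this question for norm-bounded linear and kernel rules. Given $n$ observations and a computational budget $B$, the optimal regret is of order
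\[
(\log n\,\log B)^{-\beta/2}\ \text{ for $\beta$-smooth curves},\qquad
n^{-1/2}\exp\Big(\Theta\Big(\frac{\log^2 n}{\log B}\Big)\Big)\ \text{ for analytic curves},
\]
over the ranges of $B$ in Thm.~\ref{thm-main}. The upper bounds are attained from $n$ samples in time $B\cdot\mathrm{poly}(n,d)$. The lower bounds are unconditional for algorithms that make $B$ statistical queries. Thus, for twice differentiable curves and scalar doses, unlimited computation gives regret $n^{-2/7}$ while a polynomial budget gives $(\log n)^{-2}$. For analytic curves, polynomial time comes arbitrarily close to the root-$n$ exponent.

The algorithm uses random rules in a different way from random restarts. None of $B$ Gaussian random rules need be near the optimal rule $\theta$. Some reweighting of them nevertheless behaves like $\theta$ plus Gaussian noise of variance $2/\log B$. A limited budget thus acts as Gaussian measurement error in the dose, and data can be spent to deconvolve it. The lower bound shows that this exchange of data for time cannot be improved.

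We introduce the optimizer in Sec.~\ref{sec-methods} and bound its regret in Sec.~\ref{sec-analysis}. In Sec.~\ref{sec-limits} we give the lower bounds and the resulting trade-off. Complete proofs are in the Appendix.

\section{Policy Optimization Methodology}\label{sec-methods}

\subsection{Problem Setup and Notation}

The data are $n$ i.i.d.\ copies $(x_i,t_i,y_i)$ of covariates $X\in\R^d$, a dose $T\in I=[-2,2]^q$, and a loss $Y$. We assume throughout that $\norm X\le1$ and $|Y|\le1$. The generalized propensity score $f(t\mid x)$ is known and is at least $a>0$ on $I$, so that $a\le1/4$. Under unconfoundedness, $\mu(x,t)=\E[Y\mid X=x,T=t]$ is the dose-response curve of units with covariates $x$. We assume nothing else about the law of $X$ or about how $\mu$ varies with $x$.

A policy $\pi$ assigns to each $x$ a distribution on doses, and its value is $V(\pi)=\E\int\mu(X,t)\,\pi(dt\mid X)$. We compete with the linear rules $\tau_\theta(x)=\theta x$, where $\theta\in\R^{q\times d}$ has Frobenius norm $\norm\theta\le1$. Their doses lie in $[-1,1]^q$, away from the boundary of $I$. The regret of a learned policy is
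\[
\Reg(\hat\pi)=\E V(\hat\pi)-\inf_{\norm\theta\le1}V(\tau_\theta).
\]
The policy $\hat\pi$ may be randomized and nonlinear. Running time counts arithmetic operations, elementary functions and random draws, and includes the time to draw a dose at a new $x$. The dose dimension $q$ is fixed, and constants never depend on $d$.

An \emph{$(n,B)$ statistical query (SQ) learner} adaptively chooses at most $B$ bounded functions $\phi(x,t,y)$. For each, an oracle returns an arbitrary number within $\sqrt{\Var(\phi)/n}$ of $\E\phi(X,T,Y)$. The learner may otherwise compute without limit. This is the usual idealization of methods that use the data through sample averages, such as gradient and quasi-Newton methods with restarts. Our oracle is at least as accurate as the standard ones \cite{kearns,fgrvx}, so our lower bounds apply to those too.

\subsection{Related Work}

Outcome-weighted dose finding \cite{czk} and CPO \cite{kz} both lead to nonconvex programs. Sharper statistical bounds for global optimizers have since been obtained for classes of finite VC or pseudo-dimension \cite{afx,xu} and for smoothed benchmarks \cite{klsz}. Root-$n$ rates are known when the curve has a known parametric form in the dose \cite{dslc}. Efficient algorithms have been given under realizability, with access to classification or regression oracles \cite{majzoubi,zm}. To our knowledge, the regret attainable in a given time without such assumptions has not been determined.

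The closest computational work is on supervised learning. For a sigmoid loss of slope $L$ and accuracy $\epsilon$, exhaustive search uses $O(L^2/\epsilon^2)$ samples and time $\exp(\tilde O(L^2/\epsilon^2))$. The kernel method of \cite{sss} uses $\exp(O(L\log(L/\epsilon)))$ of both. Shalev-Shwartz, Shamir and Tromer \cite{sst} compared these two points and asked for natural problems in which more data provably saves time. One such gap was shown in \cite{dls}. Random initialization is analyzed in \cite{zlwj}, and proper learning of margin halfspaces in \cite{dkm}. Here we obtain matching bounds along a whole curve of sample sizes and budgets.

Several ingredients are borrowed. The algorithm combines random features \cite{rr}, deconvolution kernels \cite{sc}, exponential weights \cite{cbl}, and a distance penalty for constraints \cite{co}. Logarithmic rates are classical for Gaussian deconvolution \cite{fan}, where the noise is in the data rather than in the search. Writing parity as a cosine of a linear form is standard (see \cite{szb,kw} for related hardness results), and our use of hypercontractivity follows \cite{fpv}.

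\subsection{The Deconvolved Policy Optimizer}

We use the estimator of \cite{kz} with a band-limited kernel of bandwidth about $1/k$. Let $k=5k_0$ for a positive integer $k_0$, and let $F_m(u)=\sum_{|j|<m}(1-|j|/m)e^{\ii ju}\ge0$ be the Fej\'er kernel. Set
\[
K_1(u)=\frac1{2\pi}\big(2F_{4k_0}(u)-F_{2k_0}(u)\big)\cos^{2k_0}(u/2),\qquad K(u)=\prod_{\alpha=1}^qK_1(u_\alpha).
\]
The Fourier coefficients of $2F_{4k_0}-F_{2k_0}$ lie in $[0,1]$, equal $1$ for $|j|\le2k_0$, and vanish for $|j|\ge4k_0$. Those of the cosine power form a probability vector on $|j|\le k_0$. Hence
\[
K(u)=(2\pi)^{-q}\sum_j\lambda_je^{\ii j\cdot u},\qquad 0\le\lambda_j\le1,\qquad \lambda_j=1\ \text{ if }\norm j_\infty\le k_0,
\]
where $j$ ranges over the $N=(2k+1)^q$ points of $\{-k,\dots,k\}^q$. Define the smoothed curve
\[
\mu_k(x,s)=\int_IK(s-t)\mu(x,t)\,dt,
\]
and let $V_k$ be the value computed with $\mu_k$ in place of $\mu$. Then $V_k(\tau_\theta)$ is the expectation of the CPO objective with kernel $K$.

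Give $\mathbb C^N$ the real inner product $\ip uv=\operatorname{Re}\sum_j\bar u_jv_j$, and put
\[
\Phi(s)=(e^{\ii j\cdot s})_j,\qquad \kappa(t)=\big((2\pi)^{-q}\lambda_je^{\ii j\cdot t}\big)_j,\qquad Z_i=\frac{y_i\,\kappa(t_i)}{f(t_i\mid x_i)}.
\]
Since $K(s-t)=\ip{\kappa(t)}{\Phi(s)}$, the objective is linear in the moments $\int\Phi\,d\pi$ of a policy. We will optimize over vectors that need not be the moments of any distribution, and round them as follows.

\begin{lemma}[Rounding]\label{lem-round}
Suppose $N\le n$. Given $m\in\mathbb C^N$, one can compute deterministically in time $n^{O(q)}$ a finitely supported distribution $\nu[m]$ on $[-1,1]^q$ and a vector $v[m]$ with $\norm{v[m]}\le1$ such that, for all $\norm c\le1$ and $s\in[-1,1]^q$,
\[
\Big\langle c,\int\Phi\,d\nu[m]-\Phi(s)\Big\rangle\le\ip{c+v[m]}{m-\Phi(s)}+\frac2{\sqrt n}.
\]
\end{lemma}
\begin{proof}[Proof outline]
Project $m$ onto the set of moment vectors and take the unit normal. See Appendix~\ref{pf-round}.
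\end{proof}

For an integer budget $B$, set
\[
\sigma^2=\frac2{\log B},\qquad D=\sqrt N\,e^{qk^2/\log B},\qquad \eta=\frac1D\sqrt{\frac{a\log B}n}.
\]
The \emph{deconvolved optimizer} makes one pass over the data.
\begin{enumerate}
\item Draw $g_1,\dots,g_B\in\R^{q\times d}$ with independent $\mathcal N(0,\sigma^2)$ entries. Define
\[
\Psi_l(x)=\Big(\exp\big(\ii\,j\cdot g_lx+\tfrac12\sigma^2\norm j^2\norm x^2\big)\Big)_j,\qquad\text{so that }\norm{\Psi_l(x)}\le D.
\]
\item Let $p_1$ be uniform on $\{1,\dots,B\}$. For $i=1,\dots,n$, put $m_i(x)=\sum_lp_{il}\Psi_l(x)$ and update
\[
\ell_{il}=\ip{Z_i+v[m_i(x_i)]}{\Psi_l(x_i)},\qquad p_{i+1,l}\propto p_{il}\,e^{-\eta\ell_{il}}.
\]
\item Return $\hat\pi=\pi_i$ for a uniformly random $i\le n$, where $\pi_i(\cdot\mid x)=\nu[m_i(x)]$.
\end{enumerate}
The running time is $Bd\,n^{O(q)}$.

\subsubsection{Practical Concerns}

\textbf{Bandwidth selection}: If $\log B=n^{o(1)}$, take $k\approx\sqrt{\log n\log B/(4q)}$. The term $\Delta$ in Thm.~\ref{thm-upper} is then $n^{-1/4+o(1)}$, which is negligible next to $k^{-\beta}$ for every $\beta$. The rate-optimal bandwidth thus requires no knowledge of $\beta$.

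\smallskip\noindent
\textbf{Kernel policies}: If $x$ lies in the unit ball of a separable Hilbert space, read $g_lx$ as a centered Gaussian process with covariance $\sigma^2\ip x{x'}I_q$. The likelihood ratio in Appendix~\ref{pf-upper} becomes the Cameron--Martin density, and the proof is unchanged. The process is needed only at the logged covariates and the new one, where it can be sampled from the Gram matrix.

\section{Regret Analysis}\label{sec-analysis}

\subsection{Global Optimization of the Kernelized Objective}

Our first result uses no smoothness. Let $b_k=\sup_x\sup_{s\in[-1,1]^q}|\mu_k(x,s)-\mu(x,s)|$ denote the bias.

\begin{theorem}\label{thm-upper}
Let $n\ge4$, $B\ge n^2$ and $N\log B\le an$, and put
\[
\Delta=\exp\Big(\frac{qk^2}{\log B}\Big)\sqrt{\frac{(2k+1)^q\log B}{an}}.
\]
The deconvolved optimizer satisfies
\[
\E V_k(\hat\pi)\le\inf_{\norm\theta\le1}V_k(\tau_\theta)+5\Delta,\qquad\text{and hence}\qquad\Reg(\hat\pi)\le2b_k+5\Delta.
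\]
An $(n,nB)$ SQ learner satisfies the same bounds with $9\Delta$ in place of $5\Delta$.
\end{theorem}
\begin{proof}[Proof outline]
Importance weighting from $\mathcal N(0,\sigma^2I)$ to $\mathcal N(\theta,\sigma^2I)$ shows that $\Phi(\theta x)$ is close to a convex combination of the $\Psi_l(x)$, with weights that do not depend on $x$. Exponential weights competes with that combination, and Lemma~\ref{lem-round} pays for the rounding. See Appendix~\ref{pf-upper}.
\end{proof}

The square root is the usual stochastic error of kernel weighting over $B$ rules. The exponential factor is the cost of deconvolution.

\subsection{Bias}

We consider two models. A \emph{section} of $\mu$ is the function on $[-2,2]$ obtained by fixing $x$ and all but one coordinate of $t$.

\begin{assumption}[Smooth curves]\label{as-holder}
For some $\beta>0$ and $\beta_0=\lceil\beta\rceil-1$, every section has derivatives up to order $\beta_0$ bounded by $1$, and the last of these is $(\beta-\beta_0)$-H\"older with constant $1$.
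\end{assumption}

\begin{assumption}[Analytic curves]\label{as-analytic}
For some $\rho>0$, every section extends holomorphically to the complex $\rho$-neighborhood of $[-2,2]$ and is bounded by $1$ there.
\end{assumption}

\begin{lemma}\label{lem-bias}
Under Assumption~\ref{as-holder}, $b_k\le Ck^{-\beta}$. Under Assumption~\ref{as-analytic}, $b_k\le Ce^{-ck}$. The constants depend only on $q$ and on $\beta$ or $\rho$.
\end{lemma}
\begin{proof}[Proof outline]
The kernel reproduces low frequencies and is exponentially small away from the origin. See Appendix~\ref{pf-bias}.
\end{proof}

\section{Limits of Continuous Policy Optimization}\label{sec-limits}

\subsection{The Optimal Trade-off}

Thm.~\ref{thm-upper} resolves features of the curve of size $A$ and frequency $k$ when, roughly, $k^2\lesssim\log(nA^2)\log B$. No SQ learner resolves higher frequencies, even if the dose is completely randomized and the optimal dose is exactly linear.

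\begin{theorem}\label{thm-lower}
Let $n\ge4$, $B\ge n^2$ and $0<A\le1/2$, and let $k>0$ be real with
\[
k^2\ge7200\,\log(8+nA^2)\,\log B.
\]
For every $(n,B)$ SQ learner there are an instance and an oracle for which the regret is at least $A/2$. The instance has $d\le360\log B$, has $T$ uniform and independent of $X$, and has
\[
\mu(x,t)=-A\cos\big(k(t-\theta x)_1\big)\quad\text{for some }\norm\theta\le1.
\]
\end{theorem}
\begin{proof}[Proof outline]
The sign of the curve encodes a parity of about $\log(8+nA^2)$ out of about $\log B$ hidden bits. Any one query detects only a $B^{-4}$ fraction of the hidden strings. See Appendix~\ref{pf-lower}.
\end{proof}

Let $R(n,B)$ be the smallest worst-case regret of an $(n,B)$ SQ learner. The worst case is over all dimensions $d$, all instances satisfying the stated assumption, and all oracles. The following is our main result.

\begin{theorem}\label{thm-main}
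The following hold for all large $n$, with positive constants $c,C$ depending only on $a$, $q$, and $(\beta,\gamma)$ or $\rho$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as-holder}, let $0<\gamma<\gamma_*=2/(2\beta+q+2)$. For $n^3\le B\le\exp(n^\gamma)$,
\[
c\,(\log n\,\log B)^{-\beta/2}\le R(n,B)\le C\,(\log n\,\log B)^{-\beta/2}.
\]
\item[(b)] Under Assumption~\ref{as-analytic}, for $n^3\le B\le\exp(\log^2n/\log\log n)$,
\[
n^{-1/2}\exp\Big(c\,\frac{\log^2n}{\log B}\Big)\le R(n,B)\le n^{-1/2}\exp\Big(C\,\frac{\log^2n}{\log B}\Big).
\]
\item[(c)] The deconvolved optimizer attains both upper bounds from $n$ observations in time $Bd\,n^{O(q)}$. Under Assumption~\ref{as-holder} and with $B=\lceil\exp(n^{\gamma_*})\rceil$, its regret is at most $Cn^{-\beta/(2\beta+q+2)}$. No learner using $n$ observations improves on this last rate, whatever its running time.
\end{enumerate}
\end{theorem}
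\begin{proof}[Proof outline]
Choose $k$ in Thms.~\ref{thm-upper} and~\ref{thm-lower}. The last claim, which marks where the trade-off ends, is a standard hypercube argument. See Appendix~\ref{pf-main}.
\end{proof}

In the range of (a), regret $\epsilon$ is attainable exactly when $\log n\cdot\log B\gtrsim\epsilon^{-2/\beta}$. The dose dimension enters the statistical rate but not this exponent. In (b), a budget $B=n^p$ gives regret $n^{-1/2+\Theta(1/p)}$.

\subsection{Hardness for General Algorithms}

In the \emph{noisy parity} problem there is a secret $z\in\{0,1\}^d$. An example is a random $u\in\{0,1\}^d$ with the label $(-1)^{u\cdot z}$, flipped independently with probability $1/4$. To solve the problem is to predict $(-1)^{u\cdot z}$ for a fresh $u$ with probability at least $3/4$, for every $z$ and all large $d$. In the \emph{dense} version $u$ is uniform. In the \emph{$r$-sparse} version it is uniform among vectors with $r$ ones.

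\begin{theorem}\label{thm-parity}
Let $\delta,\gamma>0$, and consider arbitrary learners under Assumption~\ref{as-holder}.
\begin{enumerate}
\item[(a)] If time $\mathrm{poly}(n,d)$ suffices for regret $O((\log n)^{-\beta-\delta})$, then dense noisy parity can be solved in time $\exp(O(d^{1-\delta'}))$ for some $\delta'>0$.
\item[(b)] If time $\exp(n^\gamma)\,\mathrm{poly}(n,d)$ suffices for regret $O(n^{-\gamma\beta/2-\delta})$, then there is $\delta'>0$ such that, for every fixed $r$, the $r$-sparse version can be solved with $O(d^{1/\gamma})$ examples in time $\exp(O(d^{1-\delta'}))$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof outline]
Simulate logged doses and outcomes from the parity examples. See Appendix~\ref{pf-hard}.
\end{proof}

Both conclusions are conjectured to be false. The best known time for the dense version is $\exp(O(d/\log d))$ \cite{bkw}. For the sparse version \cite{alek}, sum-of-squares lower bounds \cite{kmow} indicate that time $\exp(O(d^{1-\delta'}))$ requires $d^{\Omega(r)}$ examples.

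Finally, the freedom to leave the policy class is essential. Every implementation of CPO returns a rule from the class, and so falls under the next result.

\begin{proposition}\label{prop-proper}
Suppose a polynomial-time learner always returns a rule $\tau_\theta$ with $\norm\theta\le1$ and has regret $O(n^{-\delta})$ under Assumption~\ref{as-analytic}, for some $\delta>0$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}
\begin{proof}[Proof outline]
Quartic curves encode the clique number of a graph. See Appendix~\ref{pf-hard}.
\end{proof}

\section{Conclusion}

We gave an optimizer for continuous treatments with a global guarantee at every computational budget, and showed that its trade-off between regret, data and computation is optimal. Optimality is unconditional for statistical query learners. For general algorithms it is conditional, and we proved it only for smooth curves, at the level of exponents, in the two regimes of Thm.~\ref{thm-parity}. The hard curves oscillate, so the lower bounds do not cover shape restrictions such as convexity in the dose. The leading constants remain open.

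\begin{thebibliography}{99}\small
\bibitem{afx} C. Ai, Y. Fang, and H. Xie. Data-driven policy learning for continuous treatments. arXiv:2402.02535, 2024.
\bibitem{alek} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{bkw} A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM}, 2003.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{czk} G. Chen, D. Zeng, and M. Kosorok. Personalized dose finding using outcome weighted learning. \emph{Journal of the American Statistical Association}, 2016.
\bibitem{co} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{dls} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
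\bibitem{dslc} M. Demirer, V. Syrgkanis, G. Lewis, and V. Chernozhukov. Semi-parametric efficient policy learning with continuous actions. arXiv:1905.10116, 2019.
\bibitem{dl} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{dkm} I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 1991.
\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 2017.
\bibitem{fpv} V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing}, 2018.
\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
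\bibitem{kz} N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. \emph{AISTATS}, 2018.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem{kw} F. Koehler and B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371, 2025.
\bibitem{kmow} P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{klsz} A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. \emph{Journal of Machine Learning Research}, 2020.
\bibitem{majzoubi} M. Majzoubi, C. Zhang, R. Chari, A. Krishnamurthy, J. Langford, and A. Slivkins. Efficient contextual bandits with continuous actions. \emph{NeurIPS}, 2020.
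\bibitem{ms} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 1965.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{rr} A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. \emph{NeurIPS}, 2008.
\bibitem{sss} S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 2011.
\bibitem{sst} S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. \emph{AISTATS}, 2012.
\bibitem{szb} M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{sc} L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 1990.
\bibitem{xu} M. Xu, X. Yin, Y. Zhang, Y. Han, H. Shen, and C. Chen. Doubly robust distributionally robust offline contextual pricing. arXiv:2610.30957, 2026.
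\bibitem{zlwj} Y. Zhang, J. Lee, M. Wainwright, and M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
\bibitem{zm} Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Rounding: Proof of Lemma~\ref{lem-round}}\label{pf-round}

Put $\delta=n^{-1/2}$. Since $\norm{\Phi(s)-\Phi(s')}\le k\sqrt N\norm{s-s'}_1$, there is a grid $G\subset[-1,1]^q$ of $n^{O(q)}$ points such that every $\Phi(s)$ with $s\in[-1,1]^q$ is within $\delta$ of $\Phi(G)$.

Apply the Frank--Wolfe method to $\frac12\norm{m-u}^2$ over $u$ in the convex hull of $\Phi(G)$. For a $1$-smooth convex function on a set of diameter $R$, some iterate among the first $O(R^2/\epsilon)$ has duality gap at most $\epsilon$ \cite[Thm.~2]{jaggi}. Here $R^2\le4N$. So in $O(Nn)$ iterations we find a distribution $\nu$ on $G$ whose moment vector $u=\int\Phi\,d\nu$ satisfies
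\[
\ip{m-u}{w-u}\le\delta^2\qquad\text{for all }w\in\Phi(G).
\]
For $\norm c\le1$ we have $\ip c{u-\Phi(s)}\le\ip c{m-\Phi(s)}+\norm{m-u}$. If $\norm{m-u}\le\delta$, take $v=0$. Otherwise take $v=(m-u)/\norm{m-u}$. With $w\in\Phi(G)$ within $\delta$ of $\Phi(s)$,
\[
\ip v{m-\Phi(s)}=\norm{m-u}-\ip v{w-u}-\ip v{\Phi(s)-w}\ge\norm{m-u}-2\delta.
\]
The claim follows in both cases. \qed

\subsection{Global Optimization: Proof of Theorem~\ref{thm-upper}}\label{pf-upper}

Note that $\Delta=D\sqrt{\log B/(an)}$. Since $a\le1/4$, $\log B\ge1$ and $D\ge1$, we have $n^{-1/2}\le Dn^{-1/2}\le\Delta/2$.

\medskip\noindent\textbf{Scores.}
Let $c(x)=\E[Z_i\mid x_i=x]=\int_I\kappa(t)\mu(x,t)\,dt$, so that $\mu_k(x,s)=\ip{c(x)}{\Phi(s)}$. Parseval's identity on $[-\pi,\pi]^q\supset I$ gives
\[
\int_I\ip{\kappa(t)}w^2\,dt\le(2\pi)^{-q}\norm w^2\qquad\text{for all }w\in\mathbb C^N.
\]
By Cauchy--Schwarz, $|\ip{c(x)}w|\le(4/(2\pi))^{q/2}\norm w$. Using also $|y_i|\le1$ and $f\ge a$, we obtain
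\begin{equation}\label{eq-score}
\norm{c(x)}\le1,\qquad \E\big[\ip{Z_i}w^2\mid x_i\big]\le\frac{\norm w^2}{4a},\qquad\norm{Z_i}\le\frac{\sqrt N}{4a}.
\end{equation}

\medskip\noindent\textbf{Random rules.}
Fix $\theta$ with $\norm\theta\le1$. The likelihood ratio of $\mathcal N(\theta,\sigma^2I)$ to $\mathcal N(0,\sigma^2I)$ at $g_l$ is
\[
\omega_l=\exp\big(\sigma^{-2}\big(\operatorname{tr}(\theta^\top g_l)-\norm\theta^2/2\big)\big).
\]
It satisfies $\E\omega_l=1$ and $\E\omega_l^2=e^{\norm\theta^2/\sigma^2}\le\sqrt B$. Under the shifted law, $j\cdot g_lx$ is normal with mean $j\cdot\theta x$ and variance $\sigma^2\norm j^2\norm x^2$. The Gaussian characteristic function therefore gives
\[
\E[\omega_l\Psi_l(x)]=\Phi(\theta x).
\]
Put $\bar\omega=B^{-1}\sum_l\omega_l$, $p^*_l=\omega_l/(B\bar\omega)$ and $m^*(x)=\sum_lp^*_l\Psi_l(x)$. Then
\[
m^*(x)-\Phi(\theta x)=(1-\bar\omega)\,m^*(x)+\Big(\frac1B\sum_l\omega_l\Psi_l(x)-\Phi(\theta x)\Big).
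\]
Both $m^*(x)$ and $\Psi_l(x)$ have norm at most $D$. By independence of the $g_l$, each of the two terms has expected norm at most $D\sqrt{\E\omega_1^2/B}\le DB^{-1/4}$. As $B\ge n^2$,
\begin{equation}\label{eq-approx}
\E\norm{m^*(x)-\Phi(\theta x)}\le2Dn^{-1/2}\le\Delta\qquad\text{for every }\norm x\le1.
\end{equation}

\medskip\noindent\textbf{Reduction to linear losses.}
Write $\E_X$ for expectation over a fresh covariate only. Put $v_i(x)=v[m_i(x)]$ and $\bar\ell_{il}=\E_X\ip{c(X)+v_i(X)}{\Psi_l(X)}$. Lemma~\ref{lem-round} and $\norm{c+v_i}\le2$ give
\begin{align*}
V_k(\pi_i)-V_k(\tau_\theta)&\le\E_X\ip{c(X)+v_i(X)}{m_i(X)-\Phi(\theta X)}+2n^{-1/2}\\
&\le(p_i-p^*)\cdot\bar\ell_i+2\,\E_X\norm{m^*(X)-\Phi(\theta X)}+\Delta.
\end{align*}
Averaging over $i$ and using \eqref{eq-approx},
\begin{equation}\label{eq-reduce}
\E V_k(\hat\pi)-V_k(\tau_\theta)\le\E\Big[\frac1n\sum_i(p_i-p^*)\cdot\bar\ell_i\Big]+3\Delta.
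\end{equation}

\medskip\noindent\textbf{Exponential weights.}
For any losses with $\eta|\ell_{il}|\le1$ and any probability vector $p^*$,
\begin{equation}\label{eq-hedge}
\sum_i(p_i-p^*)\cdot\ell_i\le\frac{\log B}\eta+\eta\sum_{i,l}p_{il}\ell_{il}^2.
\end{equation}
Indeed, let $W_i=\sum_l\exp(-\eta\sum_{i'<i}\ell_{i'l})$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\log(W_{i+1}/W_i)\le-\eta\,p_i\cdot\ell_i+\eta^2\sum_lp_{il}\ell_{il}^2$. On the other hand, $\log(W_{n+1}/W_1)\ge-\log B-\eta\sum_ip^*\cdot\ell_i$.

By \eqref{eq-score}, our losses satisfy $|\ell_{il}|\le D\sqrt N/(2a)$. Hence $\eta|\ell_{il}|\le1$, because $N\log B\le an$. Condition on the $g_l$ and the first $i-1$ observations. Then $p_i$ and $p^*$ are fixed, $\ell_{il}$ has mean $\bar\ell_{il}$, and its second moment is at most $2D^2/(4a)+2D^2\le D^2/a$. So the expectation on the right of \eqref{eq-reduce} is at most
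\[
\frac{\log B}{\eta n}+\frac{\eta D^2}a=2\Delta.
\]
This proves the first bound. The second follows because $|V_k-V|\le b_k$ for every policy with doses in $[-1,1]^q$.

\medskip\noindent\textbf{Statistical queries.}
In round $i$, query $\ip{y\kappa(t)/f(t\mid x)+v_i(x)}{\Psi_l(x)}$ for each $l$, and use the answer as $\ell_{il}$. The query has mean $\bar\ell_{il}$ and variance at most $D^2/a$. Thus
\[
|\ell_{il}-\bar\ell_{il}|\le D/\sqrt{an}\le\min(D,\Delta).
\]
It follows that $|\ell_{il}|\le3D$ and $\eta|\ell_{il}|\le3a\le1$. Inequality \eqref{eq-reduce} still holds. By \eqref{eq-hedge}, the average on its right is at most $\Delta+9\eta D^2+2\Delta=(3+9a)\Delta\le6\Delta$. \qed

\subsection{Bias: Proof of Lemma~\ref{lem-bias}}\label{pf-bias}

For a section $F$, write $SF(s)=\int_{-2}^2K_1(s-t)F(t)\,dt$. Let $P$ be a trigonometric polynomial of degree at most $k_0$ with $|P-F|\le\epsilon$ on $[-3/2,3/2]$ and $|P|\le H$ everywhere. Since $K_1$ reproduces $P$,
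\[
SF(s)-P(s)=\int_{-\pi}^\pi K_1(s-t)\big(F\mathbf 1_{[-2,2]}-P\big)(t)\,dt.
\]
The factor $(2F_{4k_0}-F_{2k_0})/(2\pi)$ has $L^1$ norm at most $3$ over a period. If $|s|\le1$ and $3/2\le|t|\le\pi$, the cosine factor is at most $\cos^{2k_0}(1/4)\le e^{-k_0/16}$. Therefore
\begin{equation}\label{eq-bias}
\sup_{|s|\le1}|SF(s)-F(s)|\le4\epsilon+3(1+H)e^{-k_0/16}.
\end{equation}
We choose $P$ using classical approximation theorems \cite{dl}.

Under Assumption~\ref{as-holder}, multiply $F$ by a fixed smooth cutoff that equals $1$ on $[-3/2,3/2]$ and is supported in $(-2,2)$. The periodic extension has bounded H\"older norm of order $\beta$. By Jackson's theorem it is uniformly within $Ck_0^{-\beta}$ of some $P$. So $\epsilon\le Ck_0^{-\beta}$ and $H\le C$.

Under Assumption~\ref{as-analytic}, $F\circ\arcsin$ is holomorphic and bounded by $1$ in a neighborhood of $J=[-\sin\frac32,\sin\frac32]$ that depends only on $\rho$. By Bernstein's theorem it is within $Ce^{-cr}$ on $J$ of a polynomial $Q$ of degree $r$. As $Q$ is bounded by a constant on $J$, Chebyshev's growth bound gives $|Q|\le Ce^{C_1r}$ on $[-1,1]$, with $C_1\ge1$. Take $r=\lfloor k_0/(32C_1)\rfloor$ and $P(t)=Q(\sin t)$. Since $3/2<\pi/2$, we have $\epsilon\le Ce^{-cr}$, and both terms of \eqref{eq-bias} are exponentially small in $k$.

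For $q>1$, smooth one coordinate at a time. The operator $S$ has norm at most $3$ on bounded functions, so $b_k$ is at most $1+3+\dots+3^{q-1}$ times the univariate bound. \qed

\subsection{Statistical Query Lower Bound: Proof of Theorem~\ref{thm-lower}}\label{pf-lower}

Put $n'=8+nA^2$, and note that $n'\le B$. Set
\[
r=\lceil\log n'\rceil,\qquad \alpha=\lceil4\log B/r\rceil,\qquad M=60\alpha,\qquad d=rM.
\]
Since $r\le2\log n'\le2\log B$, we have $2\le\alpha\le6\log B/r$. Hence $d\le360\log B$ and
\[
\pi^2rd\le720\pi^2\log n'\log B\le k^2.
\]

\medskip\noindent\textbf{Instances.}
Split the $d$ coordinates into $r$ blocks of size $M$. Draw $U_1,\dots,U_r$ independently and uniformly from $\{1,\dots,M\}$, and let $X=r^{-1/2}\sum_be_{b,U_b}$. For $\xi\in\{\pm1\}^{r\times M}$, define
\[
\chi_\xi(X)=\prod_{b=1}^r\xi_{b,U_b},\qquad\mu_\xi(x,t)=-A\chi_\xi(x)\cos(kt_1),
\]
where $t_1$ is the first dose coordinate. Under $P_\xi$, the dose is uniform on $I$, and $Y\in\{\pm1\}$ has conditional mean $\mu_\xi$. Under $P_0$, $Y$ is an independent fair sign. Then $dP_\xi/dP_0=1+y\mu_\xi\ge1/2$, which implies $\Var_\xi\phi\ge\frac12\Var_0\phi$ for every $\phi$.

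Let the first row of $\theta$ equal $\pi\sqrt r/k$ where $\xi=-1$, and let all other entries be zero. Then $\norm\theta^2\le\pi^2rd/k^2\le1$. Moreover, $k(\theta X)_1$ is $\pi$ times the number of $b$ with $\xi_{b,U_b}=-1$. So $\mu_\xi$ has the stated form and $V(\tau_\theta)=-A$. No policy has a smaller value.

\medskip\noindent\textbf{Few parities correlate with a fixed function.}
Fix a function $H(x)$, write $\norm H^2=\E H(X)^2$, and let $\xi$ be uniform. The correlation $S(\xi)=\E_X[H(X)\chi_\xi(X)]$ is a polynomial of degree $r$ in $\xi$. Its $M^r$ monomials are orthonormal, so $\E_\xi S^2=M^{-r}\norm H^2$. Hypercontractivity \cite[Thm.~9.21]{od} states that $\norm S_\alpha\le(\alpha-1)^{r/2}\norm S_2$ for such polynomials. Hence $\norm S_\alpha\le60^{-r/2}\norm H\le e^{-2r}\norm H$. By Markov's inequality,
\begin{equation}\label{eq-tail}
\Pr_\xi\big(|S(\xi)|>e^{-r}\norm H\big)\le e^{-r\alpha}\le B^{-4}.
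\end{equation}

\medskip\noindent\textbf{The oracle.}
Let the oracle return $\E_0\phi$ whenever that answer is allowed, and $\E_\xi\phi$ otherwise. Fix the learner's internal randomness and run it with the answers $\E_0\phi$. This yields at most $B$ queries and a policy $\pi_0$, none of which depend on $\xi$. For each of these queries,
\[
\E_\xi\phi-\E_0\phi=-A\,\E_X[H_\phi\chi_\xi],\qquad H_\phi(x)=\E_0\big[(\phi-\E_0\phi)\,Y\cos(kT_1)\mid X=x\big],
\]
and $\norm{H_\phi}^2\le\Var_0\phi$. Likewise, $V(\pi_0)=-A\,\E_X[H_0\chi_\xi]$, where $H_0(x)=\int\cos(kt_1)\,\pi_0(dt\mid x)$ has $\norm{H_0}\le1$.

With probability at least $1-(B+1)B^{-4}\ge7/8$ over $\xi$, the event in \eqref{eq-tail} fails for all these functions. We have $Ae^{-r}\le A/(8+nA^2)\le(2n)^{-1/2}$. So for such $\xi$, every query satisfies
\[
|\E_\xi\phi-\E_0\phi|\le\sqrt{\Var_0(\phi)/(2n)}\le\sqrt{\Var_\xi(\phi)/n}.
\]
The learner therefore receives the answers $\E_0\phi$ and returns $\pi_0$. Its excess value is at least $A(1-e^{-r})\ge7A/8$. For the remaining $\xi$ the excess value is nonnegative. Averaging over $\xi$ and the internal randomness, some $\xi$ has regret at least $49A/64\ge A/2$. \qed

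\subsection{The Trade-off: Proof of Theorem~\ref{thm-main}}\label{pf-main}

We prove the upper bounds for the optimizer with any $B\ge n^2$ below the stated upper limits. For the SQ learner with $B\ge n^3$ queries, use $\lfloor B/n\rfloor$ random rules. This changes $\log B$ by a factor of at most $2$. For each choice of $k$ below, $N\log B=o(n)$, so Thm.~\ref{thm-upper} applies.

\medskip\noindent\textbf{Smooth curves.}
Let $\epsilon=(1-\gamma/\gamma_*)/4$, and let $k$ be the largest multiple of $5$ not exceeding $\sqrt{\epsilon\log n\log B/q}$. Then $e^{qk^2/\log B}\le n^\epsilon$, and
\[
k^\beta\Delta\le C(\log n)^C\,n^{\epsilon-1/2}(\log B)^{(2\beta+q+2)/4}\le C(\log n)^C\,n^{\epsilon-1/2+\gamma/(2\gamma_*)}=C(\log n)^Cn^{-\epsilon}.
\]
With Lemma~\ref{lem-bias}, the regret is $O(k^{-\beta})$, as claimed.

For the lower bound, take $k^2=7200\log(8+n)\log B$ and $A=k^{-\beta}/2$. The curves $\pm A\cos(kt_1)$ satisfy Assumption~\ref{as-holder}, because $Ak^{\beta_0}\min(2,k|u|)\le|u|^{\beta-\beta_0}$. Thm.~\ref{thm-lower} gives regret at least $k^{-\beta}/4$.

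\medskip\noindent\textbf{Analytic curves.}
Put $w=\log^2n/\log B$, so that $w\ge\log\log n$. Choose $k=O(\log n)$ with $b_k\le n^{-1/2}$. Then
\[
\Delta\le n^{-1/2}(\log n)^Ce^{Cw}\le n^{-1/2}e^{2Cw}.
\]
For the lower bound, take $k=\log n/(4\rho)$ and $A=2n^{-1/2}e^{cw}$ with $0<c\le1/2$. Since $w\le(\log n)/3$, we have $Ae^{\rho k}\le2n^{-1/12}$. So for large $n$, $A\le1/2$ and Assumption~\ref{as-analytic} holds. Also $\log(8+nA^2)\le3cw$ for large $n$. The hypothesis of Thm.~\ref{thm-lower} thus holds once $21600\,c\le1/(16\rho^2)$, and the regret is at least $n^{-1/2}e^{cw}$.

\medskip\noindent\textbf{The statistical limit.}
Put $h=n^{-1/(2\beta+q+2)}$, so that $n^{\gamma_*}=h^{-2}$. Let $k$ be the largest multiple of $5$ not exceeding $1/h$. Then $e^{qk^2/\log B}\le e^q$, and both $b_k$ and $\Delta$ are $O(h^\beta)$.

Conversely, let $X$ be uniform on $e_1,\dots,e_d$ with $d=\lfloor h^{-2}\rfloor$, let $T$ be uniform, and let $Y\in\{\pm1\}$. Fix a smooth $\psi$ supported in $I$ with $|\psi|\le1$ and $\psi(\pm1,0,\dots,0)=\pm1$. For $\xi\in\{\pm1\}^d$, put $\mu(e_j,t)=c\,\xi_jh^\beta\psi(t/h)$. This satisfies Assumption~\ref{as-holder} for small $c$. The rule with first row $-h\xi$ and other rows zero has norm at most $1$ and value $-ch^\beta$.

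The Kullback--Leibler divergence between the laws of the sample for two strings differing in one coordinate is at most $Cc^2nh^{2\beta+q}/d\le C'c^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaging over uniform $\xi$, any learner thus has $\E[\xi_j\int\psi(t/h)\,\hat\pi(dt\mid e_j)]\ge-1/2$ for each $j$. Its average regret is at least $ch^\beta/2$. \qed

\subsection{Reductions: Proofs of Theorem~\ref{thm-parity} and Proposition~\ref{prop-proper}}\label{pf-hard}

\begin{proof}[Proof of Theorem~\ref{thm-parity}]
Suppose $u$ has at most $r$ ones, with $r=d$ in the dense version. Put $k=\pi\sqrt{rd}$ and $A=k^{-\beta}/2$. From an example $u$ with noisy label $L$, form $X=u/\sqrt r$, draw $T$ uniformly, and draw $Y\in\{\pm1\}$ with mean $-2AL\cos(kT_1)$. Then
\[
\mu(X,t)=-A(-1)^{u\cdot z}\cos(kt_1),
\]
which satisfies Assumption~\ref{as-holder}. The rule with first row $z/\sqrt d$ and other rows zero has value $-A$.

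Run the learner on $n$ such observations. For a fresh $u$, draw a dose $t$ from $\hat\pi$ and output a random sign with mean $\cos(kt_1)$. If the regret is at most $A/2$, this sign has correlation at least $1/2$ with $(-1)^{u\cdot z}$. It is then correct with probability at least $3/4$.

For (a), choose $\delta'>0$ with $(1-\delta')(\beta+\delta)>\beta$, and take $n=\lceil\exp(d^{1-\delta'})\rceil$. The regret is $o(d^{-\beta})=o(A)$. For (b), choose $\delta'>0$ with $(1-\delta')(\beta/2+\delta/\gamma)>\beta/2$, and take $n=\lceil d^{(1-\delta')/\gamma}\rceil$. The regret is $o(d^{-\beta/2})=o(A)$ for each fixed $r$. In both cases the time is $\exp(O(d^{1-\delta'}))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-proper}]
Take a graph with $d$ vertices, a nonempty edge set $E$ and clique number $\omega$. Put $A=(2+\rho)^{-4}$. Draw an edge $\{i,j\}$ with $i<j$ uniformly. With probability $1/3$ each, let $X=(e_i\pm e_j)/\sqrt2$ and $\mu(X,t)=-At_1^4$. With probability $1/6$ each, let $X=e_i$ or $X=e_j$ and $\mu(X,t)=At_1^4$. Assumption~\ref{as-analytic} holds, and data with uniform doses and $Y\in\{\pm1\}$ can be simulated efficiently.

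If $\vartheta$ is the first row of $\theta$, expanding the fourth powers gives
\[
V(\tau_\theta)=-\frac A{|E|}\sum_{\{i,j\}\in E}\vartheta_i^2\vartheta_j^2.
\]
By the Motzkin--Straus theorem \cite{ms}, the maximum of this sum over $\norm\vartheta\le1$ is $(1-1/\omega)/2$. The optimal values for different clique numbers therefore differ by at least $A/(2|E|d^2)\ge A/d^4$.

With $n=\mathrm{poly}(d)$, the regret is at most $A/(4d^4)$. The excess value of a rule in the class is nonnegative, so by Markov's inequality it is below $A/d^4$ with probability at least $3/4$. On that event, computing the value of the returned rule determines $\omega$.
\end{proof}

\end{document}
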